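\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}

\begin{document}

\title[The von Bahr--Esseen inequality under pairwise independence]{An exact von~Bahr--Esseen-type inequality for pairwise independent random vectors in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


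\subjclass[2020]{60E15; 60B11; 60G42}

\keywords{von~Bahr--Esseen-type inequalities; pairwise independence; martingales; best possible constants; random vectors in Hilbert spaces; Huber loss}

\begin{abstract}
For $p\in(1,2]$, Pinelis found the best constant $C_p$ in the inequality $\E\|S_n\|^p\le\E\|X_1\|^p+C_p\sum_{j=2}^n\E\|X_j\|^p$ for martingales $S_j=X_1+\dots+X_j$ in a Hilbert space. We show that the inequality holds with the same constant when the $X_j$'s are only pairwise independent, with $\E X_j=0$ for $j\ge2$. This is a case of one theorem that (i) covers both kinds of dependence; (ii) applies, with best possible constants, to all even $C^1$ moment functions that vanish at $0$ and have a nondecreasing concave derivative on $[0,\infty)$; and (iii) allows the summands $X_2,\dots,X_n$ on the right to be centered at arbitrary points. We also find the best factor, depending only on $p\in(1,2)$, in the passage from a variance bound for truncated sums to a $p$th moment bound. For pairwise independent zero-mean summands with a common factor at all the $n$ terms, we obtain upper and lower bounds on the best factor; for $p=3/2$ it lies between $1.188$ and $1.208$.
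\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The purpose of this note is to show that the exact von~Bahr--Esseen-type inequality for martingales in a Hilbert space \cite[Theorem~3.1]{P-sph} survives, with no loss in the constant, under pairwise independence. Namely, let $p\in(1,2]$, let $X_1,\dots,X_n$ be pairwise independent random vectors in a separable Hilbert space, and let $\E X_j=0$ for $j\ge2$. We will prove that
\begin{equation}\label{eq:power}
\E\|X_1+\dots+X_n\|^p\le\E\|X_1\|^p+C_p\sum_{j=2}^n\E\|X_j\|^p,
\end{equation}
where
\begin{equation}\label{eq:Cp}
C_p:=\max_{x\in[0,1]}\big((1-x)^p-x^p+px^{p-1}\big)
\end{equation}
is the best possible constant. Our main result, Theorem~\ref{th:main}, contains both \eqref{eq:power} and the martingale inequality, and it is not restricted to powers. Earlier results are discussed in Sections~\ref{exact} and~\ref{extensions}.

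Pairwise independent summands cannot be added one at a time, because $\E(X_j|X_1+\dots+X_{j-1})$ need not vanish. Instead, we will use a measure of spread that is subadditive under pairwise independence and is adapted to the given moment function.

Throughout, $H\ne\{0\}$ is a real separable Hilbert space. Let $\F$ be the class of all even functions $g\in C^1(\R)$ such that $g(0)=0$ and $g'$ is nondecreasing and concave on $[0,\infty)$. For $t\in(0,\infty]$ and real $x$, let
\begin{equation}\label{eq:psi}
\psi_t(x):=x^2-(|x|-t)_+^2=\max\{2zx-z^2\colon z\in\R,\ |z|\le t\},
\end{equation}
so that $\psi_\infty(x)=x^2$. Up to the factor $2$, these are the loss functions of Huber \cite{huber}. The class $\F$ was introduced by Pinelis, who showed \cite[Proposition~1.2]{P-AFA} that each $g\in\F$ has the form
\begin{equation}\label{eq:mix}
g(x)=\int_{(0,\infty]}\psi_t(x)\,\ga_g(dt)
\end{equation}
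for a unique nonnegative Borel measure $\ga_g$ with $\int\min(t,1)\,\ga_g(dt)<\infty$. The functions $|\cdot|^p$ with $p\in(1,2]$ are in $\F$; for $p<2$ the corresponding measure is $\frac12p(p-1)(2-p)t^{p-3}\,dt$ on $(0,\infty)$. The function $u\mapsto\psi_t(\sqrt u)$ is concave on $[0,\infty)$, since its derivative is $\min(1,t/\sqrt u)$. Hence, for each $g\in\F$,
\begin{equation}\label{eq:mono}
g(x)/x^2\text{ is nonincreasing in }x>0.
\end{equation}

For an integrable random vector $X$ in $H$, define its \emph{Huber variances} and their mixtures by
\begin{equation*}
V_t(X):=\inf_{c\in H}\E\psi_t(\|X-c\|),\qquad W_g(X):=\int_{(0,\infty]}V_t(X)\,\ga_g(dt).
\end{equation*}
We write $W_p$ for $W_{|\cdot|^p}$. These quantities take values in $[0,\infty]$, and they do not change when $X$ is shifted by a non-random vector. It is essential that the center $c$ is chosen separately for each $t$. Using the same center for all $t$ and recalling \eqref{eq:mix}, we get
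\begin{equation}\label{eq:W<}
W_g(X)\le\E g(\|X-c\|)\quad\text{for all }c\in H.
\end{equation}

We need two more properties of $W_g$. Let $V_t(X|Y)$ and $W_g(X|Y)$ be the above functionals of the conditional distribution of $X$ given a random element $Y$. They are measurable, because $c$ may be restricted to a countable dense subset of $H$. For each $c$ we have $\E V_t(X|Y)\le\E\psi_t(\|X-c\|)$. Taking the infimum in $c$ and integrating in $t$ gives the first property:
\begin{equation}\label{eq:cond}
\E W_g(X|Y)\le W_g(X).
\end{equation}

The second property comes from the usual truncation argument. For $s\in(0,\infty)$ and $x\in H$, let $\tau_s(x):=sx/\max(s,\|x\|)$. Then
\begin{equation}\label{eq:tau}
\|x-\tau_s(x)\|=(\|x\|-s)_+,\qquad\|\tau_s(x)\|^2+2s(\|x\|-s)_+=\psi_s(\|x\|).
\end{equation}
By \eqref{eq:psi}, $\psi_t(\|u+v\|)\le\|u\|^2+2t\|v\|$ for $t<\infty$ and $u,v\in H$. So, for any integrable random vectors $X_1,\dots,X_n$ and any $s,t\in(0,\infty)$,
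\begin{equation}\label{eq:trunc}
\E\psi_t\Big(\Big\|\sum_j\big(X_j-\E\tau_s(X_j)\big)\Big\|\Big)
\le\Var\sum_j\tau_s(X_j)+2t\sum_j\E(\|X_j\|-s)_+,
\end{equation}
where $\Var Z:=\E\|Z-\E Z\|^2$. If the $X_j$'s are pairwise independent, then the variance in \eqref{eq:trunc} is at most $\sum_j\E\|\tau_s(X_j)\|^2$. With $s=t$, this and \eqref{eq:tau} yield $V_t(\sum_jX_j)\le\sum_j\E\psi_t(\|X_j\|)$. The latter inequality also holds for $t=\infty$, by the additivity of the variance. Apply it to $X_j-c_j$ in place of $X_j$, take the infimum over $c_1,\dots,c_n$ in $H$, and integrate in $t$. We obtain
\begin{equation}\label{eq:sub}
W_g(X_1+\dots+X_n)\le W_g(X_1)+\dots+W_g(X_n)
\end{equation}
for pairwise independent integrable $X_j$'s.

It remains to bound the moments of a single random vector in terms of $W_g$, without losing a constant factor. This is done in Theorem~\ref{th:single}.

\section{Moments of the norm of a random vector via its Huber variances}\label{single}

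Let us say that a pair $(f,g)$ is \emph{admissible} if $f\in C^1(\R)$ is even and nonnegative, $g\in\F$, and
\begin{equation}\label{eq:adm}
f(x+y)\le f(x)+f'(x)y+g(y)\quad\text{for all real }x,y.
\end{equation}

The main example is as follows. For $f\in\F\setminus\{0\}$, let, as in \cite{P-AFA},
\begin{equation}\label{eq:Cf}
C_f:=\sup_{0<x<s<\infty}\frac{f(x-s)-f(x)+sf'(x)}{f(s)}.
\end{equation}
Then $1\le C_f\le2$ \cite[Theorem~1.1(III)]{P-AFA}, and $C_f=C_p$ for $f=|\cdot|^p$. For all real $x$, the numerator in \eqref{eq:Cf} equals $\int_0^s(s-u)f''(x-u)\,du$. It is therefore nondecreasing in $x\le0$ and nonincreasing in $x\ge s$, so that the supremum does not change if $x$ is allowed to range over $\R$. Since $f$ is even, we conclude that
\begin{equation}\label{eq:iff}
(f,Cf)\text{ is admissible if and only if }C\ge C_f.
\end{equation}

Our first step is a reduction to the real line. In \cite{P-sph} such a reduction was made by averaging over one-dimensional projections, which relies on the homogeneity of $|\cdot|^p$. For general moment functions, we attach a random sign to the norm. The point of the next lemma is that one choice of the sign serves all $t$.

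\begin{lemma}\label{lem:line}
For each integrable random vector $X$ in $H$ there is a real-valued random variable (r.v.) $\xi$ such that $|\xi|$ equals $\|X\|$ in distribution, $\E\xi=\|\E X\|$, and $V_t(\xi)\le V_t(X)$ for all $t\in(0,\infty]$.
\end{lemma}

\begin{proof}
Let $\rho:=\|X\|$ and $m:=\|\E X\|$, so that $0\le m\le\E\rho$. We first choose a function $\si\colon[0,\infty)\to[-1,1]$ with
\begin{equation}\label{eq:sigma}
\E\rho\,\si(\rho)=m.
\end{equation}
If $m=\E\rho$, let $\si:=1$. Otherwise, there is $r_0\in(0,\infty)$ such that
\begin{equation*}
\E\rho\ii{\rho<r_0}\le\tfrac12(m+\E\rho)\le\E\rho\ii{\rho\le r_0}.
\end{equation*}
Then let $\si(r):=1$ for $r<r_0$ and $\si(r):=-1$ for $r>r_0$, and choose $\si(r_0)\in[-1,1]$ so that \eqref{eq:sigma} holds. Let $\xi:=\varepsilon\rho$, where $\varepsilon$ takes values $\pm1$ and $\E(\varepsilon|X)=\si(\rho)$. Then $|\xi|=\rho$ and $\E\xi=m$.

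Fix $t\in(0,\infty]$, a real $c\ge0$, and a unit vector $e\in H$. It suffices to show that
\begin{equation}\label{eq:goal}
\E\psi_t(\xi-c)\le\E\psi_t(\|X-ce\|).
\end{equation}
For $r\ge0$, let
\begin{equation*}
A(r):=\frac{\psi_t(c+r)+\psi_t(c-r)}2,\qquad
B(r):=\int_0^1\frac{\psi_t'(c+rs)+\psi_t'(c-rs)}2\,ds.
\end{equation*}
Then $2rB(r)=\psi_t(c+r)-\psi_t(c-r)\ge0$. For almost all $u>0$, the derivative of the Lipschitz function $u\mapsto\psi_t'(c+u)+\psi_t'(c-u)$ is
\begin{equation*}
2\ii{c+u<t}-2\ii{|c-u|<t}\le0.
\end{equation*}
So, $B$ is nonnegative, nonincreasing, and bounded on $[0,\infty)$.

By the definition of $\xi$,
\begin{equation}\label{eq:xi}
\E\psi_t(\xi-c)=\E A(\rho)-\E\si(\rho)\rho B(\rho).
\end{equation}
Next, write $\langle X,e\rangle=\eta\rho$, where $\eta$ is a r.v.\ with values in $[-1,1]$. Then
\begin{equation*}
\|X-ce\|^2=\frac{1+\eta}2\,(\rho-c)^2+\frac{1-\eta}2\,(\rho+c)^2,
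\end{equation*}
and the concavity of $u\mapsto\psi_t(\sqrt u)$ gives
\begin{equation}\label{eq:X}
\E\psi_t(\|X-ce\|)\ge\E A(\rho)-\E\eta\rho B(\rho).
\end{equation}
The subtracted terms in \eqref{eq:xi} and \eqref{eq:X} are finite. Thus, \eqref{eq:goal} will follow once we check that $\E(\si(\rho)-\eta)\rho B(\rho)\ge0$. This is clear if $\si=1$. In the other case, $(\si(\rho)-\eta)(B(\rho)-B(r_0))\ge0$, because both factors are nonnegative when $\rho<r_0$ and nonpositive when $\rho>r_0$. Hence, by \eqref{eq:sigma},
\begin{equation*}
\E(\si(\rho)-\eta)\rho B(\rho)\ge B(r_0)\big(m-\langle\E X,e\rangle\big)\ge0.\qedhere
\end{equation*}
\end{proof}

On the real line, it will be enough to consider two-point distributions. For real $a,b>0$, let $R_{a,b}$ be a zero-mean r.v.\ with values $-a$ and $b$. These values are taken with probabilities $\frac b{a+b}$ and $\frac a{a+b}$, respectively, and $\E R_{a,b}^2=ab$.

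\begin{lemma}\label{lem:two}
Let $(f,g)$ be admissible, let $a,b>0$, and let $s:=\max(a,b)$. Then for all real $x$
\begin{equation}\label{eq:two}
\E f(x+R_{a,b})-f(x)\le ab\,\frac{g(s)}{s^2}\le W_g(R_{a,b}).
\end{equation}
\end{lemma}

\begin{proof}
Since $f$ and $\psi_t$ are even, we may assume that $s=b$. Let $w:=x+b$ and $q(u):=(f(w)-f(u))/(w-u)$ for $u\le x$. By \eqref{eq:adm} and \eqref{eq:mono},
\begin{equation*}
q'(u)=\frac{f(w)-f(u)-f'(u)(w-u)}{(w-u)^2}\le\frac{g(w-u)}{(w-u)^2}\le\frac{g(b)}{b^2}.
\end{equation*}
Also, $f(x)=f(w)-bq(x)$ and $f(x-a)=f(w)-(a+b)q(x-a)$. Therefore,
\begin{equation*}
\frac{af(w)+bf(x-a)}{a+b}-f(x)=b\big(q(x)-q(x-a)\big)\le ab\,\frac{g(b)}{b^2},
\end{equation*}
which is the first inequality in \eqref{eq:two}.

Take now any $t\in(0,\infty]$ and $c\in\R$. Let $R:=R_{a,b}$ and $\theta:=\min(1,t/b)$. Then $|\theta R|\le t$, and \eqref{eq:psi} with $z=\theta R$ yields
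\begin{equation*}
\E\psi_t(R-c)\ge\E\big(2\theta R(R-c)-\theta^2R^2\big)=(2\theta-\theta^2)ab=ab\,\frac{\psi_t(b)}{b^2}.
\end{equation*}
Taking the infimum in $c$ and integrating with respect to $\ga_g$, we get the second inequality.
\end{proof}

For $x=0$ and $f=|\cdot|^p$, we can compute the left-hand side of \eqref{eq:two} exactly. If $a=\la b$ with $\la\in(0,1]$, then
\begin{equation}\label{eq:two-p}
\E|R_{a,b}|^p=ab^{p-1}\,\frac{1+\la^{p-1}}{1+\la}.
\end{equation}
This leads to the constant
\begin{equation}\label{eq:Lp}
L_p:=\max_{\la\in[0,1]}\frac{1+\la^{p-1}}{1+\la},\qquad p\in(1,2].
\end{equation}
Applying Lemma~\ref{lem:two} to the pair $(|\cdot|^p,C_p|\cdot|^p)$ and using \eqref{eq:two-p}, we see that
\begin{equation}\label{eq:L<C}
L_p\le C_p\qquad\text{and}\qquad\E|R_{a,b}|^p\le L_pW_p(R_{a,b})\quad\text{for all }a,b>0.
\end{equation}

Putting these pieces together, we obtain the following bound.

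\begin{theorem}\label{th:single}
Let $X$ be an integrable random vector in $H$. If $(f,g)$ is admissible, then
\begin{equation}\label{eq:single}
\E f(\|X\|)\le f(\|\E X\|)+W_g(X).
\end{equation}
If $\E X=0$ and $p\in(1,2]$, then
\begin{equation}\label{eq:single0}
\E\|X\|^p\le L_pW_p(X).
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi$ be as in Lemma~\ref{lem:line}, let $m:=\E\xi=\|\E X\|$, and let $R:=\xi-m$. If $R=0$ almost surely, there is nothing to prove. Otherwise, we use the classical representation of a zero-mean distribution as a mixture of two-point ones, familiar from the Skorokhod embedding: for all Borel functions $h\ge0$,
\begin{equation*}
\E h(R)=h(0)\P(R=0)+\iint_{a,b>0}\E h(R_{a,b})\,\frac{a+b}{\E R_+}\,\P(-R\in da)\P(R\in db).
\end{equation*}
This is verified by writing out $\E h(R_{a,b})$ and using $\E(-R)_+=\E R_+$. So, we may assume that there is a random element $Y$ given which $R$ is either $0$ or distributed as some $R_{a,b}$. By Lemma~\ref{lem:two}, \eqref{eq:cond}, and Lemma~\ref{lem:line},
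\begin{equation*}
\E f(\|X\|)=\E f(m+R)\le f(m)+\E W_g(R|Y)\le f(m)+W_g(\xi)\le f(m)+W_g(X).
\end{equation*}
Inequality \eqref{eq:single0} is obtained in the same way, with \eqref{eq:L<C} in place of Lemma~\ref{lem:two}.
\end{proof}

\section{An exact inequality for martingales and pairwise independent summands}\label{exact}

Let $X_1,\dots,X_n$ be random vectors in $H$, where $n\ge2$ and $\E\|X_j\|<\infty$ for $j\ge2$. Let $S_j:=X_1+\dots+X_j$. In the terminology of \cite{P-AFA,P-sph}, the sequence $(S_j)_{j=1}^n$ is a \emph{v-martingale} if $\E(X_j|S_{j-1})=0$ for all $j\ge2$. Every martingale has this property.

Let us call $(S_j)_{j=1}^n$ a \emph{block v-martingale} if there are integers $1=n_0<n_1<\dots<n_k=n$ such that, for each $i=1,\dots,k$,
\begin{enumerate}[(a)]
\item the random vectors $X_j$ with $n_{i-1}<j\le n_i$ are pairwise independent;
\item $\E(S_{n_i}-S_{n_{i-1}}|S_{n_{i-1}})=0$.
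\end{enumerate}
With blocks of length one, we get exactly the v-martingales. With the single block $\{2,\dots,n\}$, the definition covers all pairwise independent $X_1,\dots,X_n$ such that $\E X_j=0$ for $j\ge2$. Note that the independence in (a) is unconditional; it is not required to hold given $S_{n_{i-1}}$.

For real-valued v-martingales, von~Bahr and Esseen \cite{BE} proved that $\E|S_n|^p\le2\sum_j\E|X_j|^p$ when $p\in[1,2]$. Pinelis \cite[Theorem~1.1]{P-AFA} showed, still on the real line, that
\begin{equation}\label{eq:AFA}
\E f(S_n)\le\E f(X_1)+C_f\sum_{j=2}^n\E f(X_j)
\end{equation}
for all $f\in\F\setminus\{0\}$, and that for each $n\ge2$ the factor $C_f$ is the best possible, even for independent zero-mean summands. In \cite[Theorem~3.1]{P-sph} he carried the case $f=|\cdot|^p$ of \eqref{eq:AFA} over to v-martingales in $H$.

For pairwise independent zero-mean summands and $p\in(1,2)$, the inequality
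\begin{equation}\label{eq:K}
\E\|S_n\|^p\le K\sum_{j=1}^n\E\|X_j\|^p,
\end{equation}
with $K$ depending only on $p$, is due to Chen, Bai, and Sung \cite{CBS} when $H=\R$; see also \cite{CS}. Hilbert space versions were given by Pinelis \cite[Theorem~4.4]{P-sph}, with $K=4/(2-p)$, and by Dzung and Hien \cite{DH}. Pinelis asked whether $K$ can be kept bounded as $p\uparrow2$. A positive answer is given by Neri \cite[Remarks~1.12(iv) and~5.1]{neri}, who also reports an earlier answer on MathOverflow. One way to get a bounded factor is complex interpolation for the map $(h_j)\mapsto\sum_j(h_j(X_j)-\E h_j(X_j))$, whose norm is at most $2$ for $p=1$ and at most $1$ for $p=2$. This gives $K=2^{2-p}$, which is strictly greater than $C_p$ for all $p\in(1,2)$ \cite[Proposition~1.8(v)]{P-AFA}. We are not aware of an earlier inequality of this type for general pairwise independent zero-mean summands with a best possible constant for $p\in(1,2)$.

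The next theorem says that an inequality of the form \eqref{eq:AFA} needs to be tested only on two independent real-valued summands.

\begin{theorem}\label{th:main}
Let $f\in C^1(\R)$ be even and nonnegative, and let $g\in\F$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item $\E f(x+Z)\le f(x)+\E g(Z)$ for all real $x$ and all real-valued zero-mean r.v.'s $Z$.
\item The pair $(f,g)$ is admissible.
\item For every block v-martingale $(S_j)_{j=1}^n$ in $H$ and all non-random vectors $c_2,\dots,c_n$ in $H$,
\begin{equation}\label{eq:main}
\E f(\|S_n\|)\le\E f(\|X_1\|)+\sum_{j=2}^nW_g(X_j)\le\E f(\|X_1\|)+\sum_{j=2}^n\E g(\|X_j-c_j\|).
\end{equation}
\end{enumerate}
In particular, for every $f\in\F\setminus\{0\}$, every block v-martingale in $H$, and all $c_2,\dots,c_n$ in $H$,
\begin{equation}\label{eq:main-f}
\E f(\|S_n\|)\le\E f(\|X_1\|)+C_f\sum_{j=2}^n\E f(\|X_j-c_j\|).
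\end{equation}
For each such $f$, each $H$, and each $n\ge2$, the factor $C_f$ in \eqref{eq:main-f} is the best possible, even if the $X_j$'s are independent and all the $c_j$'s are $0$.
\end{theorem}

\begin{proof}
Suppose that (i) holds. For $y\in\R$ and $\la\in[0,1]$, let $Z$ equal $(1-\la)y$ with probability $\la$ and $-\la y$ with probability $1-\la$. Then
\begin{equation*}
\la f(x+(1-\la)y)+(1-\la)f(x-\la y)\le f(x)+\la g((1-\la)y)+(1-\la)g(\la y).
\end{equation*}
The two sides agree at $\la=0$. Comparing their right derivatives there and using $g(0)=g'(0)=0$, we get \eqref{eq:adm}. So, (ii) holds.

Suppose that (ii) holds. Fix $i\in\{1,\dots,k\}$, and let $Y:=S_{n_{i-1}}$ and $R:=S_{n_i}-S_{n_{i-1}}$. By (b), the conditional distribution of $Y+R$ given $Y$ almost surely has a finite first moment and mean $Y$. Apply \eqref{eq:single} to this distribution. Since $W_g$ is shift invariant, we get
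\begin{equation*}
\E\big(f(\|Y+R\|)\,\big|\,Y\big)\le f(\|Y\|)+W_g(R|Y).
\end{equation*}
Hence, by \eqref{eq:cond},
\begin{equation}\label{eq:step}
\E f(\|Y+R\|)\le\E f(\|Y\|)+W_g(R).
\end{equation}
The last term depends only on the unconditional distribution of $R$. By (a) and \eqref{eq:sub}, it is at most $\sum_{n_{i-1}<j\le n_i}W_g(X_j)$. Induction in $i$ now gives the first inequality in \eqref{eq:main}, and the second one follows from \eqref{eq:W<}. So, (iii) holds.

To get (i) from (iii), take a unit vector $e\in H$, and let $X_1=xe$, $X_2=Ze$, $X_j=0$ for $j\ge3$, and $c_j=0$ for all $j$.

Inequality \eqref{eq:main-f} follows from (iii) and \eqref{eq:iff}. If it holds with a factor $C$ in place of $C_f$ for the independent $X_j$'s just described, then (i) holds with $g=Cf$. Hence $(f,Cf)$ is admissible, and $C\ge C_f$ by \eqref{eq:iff}.
\end{proof}

Take $f=|\cdot|^p$ and $c_j=0$ in \eqref{eq:main-f}. Blocks of length one then give \cite[Theorem~3.1]{P-sph}, and a single block gives \eqref{eq:power}. By the result of \cite{P-AFA} quoted after \eqref{eq:AFA}, the factor $C_f$ remains the best possible if one also requires that $\E X_1=0$.

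\section{Extensions and applications}\label{extensions}

\subsection{A device to convert variance bounds for truncated sums into bounds on $p$th moments}\label{device}

Pairwise independence was used above only to bound the variance in \eqref{eq:trunc}. We may therefore take such a bound as the hypothesis. The idea of deducing von~Bahr--Esseen-type inequalities from bounds for truncated sums appears in the work of Chen and Sung \cite{CS}. Our contribution is the best possible factors.

\begin{theorem}\label{th:device}
Let $p\in(1,2)$ and $Q\in(0,\infty)$. Let $X_1,\dots,X_n$ be integrable random vectors in $H$ such that
\begin{equation}\label{eq:Q}
\Var\sum_{j=1}^n\tau_s(X_j)\le Q\sum_{j=1}^n\E\|\tau_s(X_j)\|^2\quad\text{for all }s\in(0,\infty).
\end{equation}
Let $R:=\sum_{j=1}^n(X_j-\E X_j)$. Then
\begin{equation}\label{eq:QL}
\E\|R\|^p\le L_p\,Q^{p-1}\sum_{j=1}^n\E\|X_j\|^p
\end{equation}
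and, for any random vector $Y$ in $H$ with $\E(R|Y)=0$,
\begin{equation}\label{eq:QC}
\E\|Y+R\|^p\le\E\|Y\|^p+C_p\,Q^{p-1}\sum_{j=1}^n\E\|X_j\|^p.
\end{equation}
Neither $L_p$ nor $C_p$ can be replaced here by a smaller factor depending only on $p$, even for real-valued zero-mean $X_j$'s.
\end{theorem}

\begin{proof}
For $t\in(0,\infty)$, use \eqref{eq:trunc} with $s=t/Q$, and then \eqref{eq:Q} and \eqref{eq:tau}. This gives
\begin{equation*}
V_t(R)\le Q\sum_j\E\psi_{t/Q}(\|X_j\|)=\frac1Q\sum_j\E\psi_t(Q\|X_j\|).
\end{equation*}
Integrating in $t$, we have $W_p(R)\le Q^{p-1}\sum_j\E\|X_j\|^p$. Now \eqref{eq:QL} follows from \eqref{eq:single0}. Inequality \eqref{eq:QC} follows from \eqref{eq:step}, whose proof used only the integrability of $R$ and the condition $\E(R|Y)=0$.

The factor $C_p$ is the best possible already for $n=1$ and $Q=1$, by Theorem~\ref{th:main}. As for $L_p$, the ratio in \eqref{eq:Lp} equals $1$ at the endpoints of $[0,1]$ and exceeds $1$ between them. Let $\la\in(0,1)$ be a maximizer, and let $\alpha:=\la/(1+\la)$. Take a r.v.\ $J$ with $\P(J=j)=\alpha/n$ for $j=1,\dots,n$ and $\P(J=0)=1-\alpha$. Let $X_j:=\ii{J=j}-\alpha/n$. For each $s$ we have $\tau_s(X_j)=u\ii{J=j}+v$, with $u$ and $v$ not depending on $j$. Hence
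\begin{equation*}
\Var\sum_j\tau_s(X_j)=u^2\alpha(1-\alpha),\qquad
\sum_j\E\tau_s(X_j)^2\ge\sum_j\Var\tau_s(X_j)=u^2\alpha\Big(1-\frac\alpha n\Big).
\end{equation*}
So, \eqref{eq:Q} holds with $Q=(1-\alpha)/(1-\alpha/n)$. The sum $R$ is distributed as $R_{\alpha,1-\alpha}$, and thus $\E|R|^p=L_p\,\alpha(1-\alpha)^{p-1}$ by \eqref{eq:two-p}. As $n\to\infty$, we have $Q\to1-\alpha$ and $\sum_j\E|X_j|^p\to\alpha$. Therefore, the ratio of the two sides of \eqref{eq:QL} tends to $1$.
\end{proof}

Repeating each $X_j$ in the last example $k$ times multiplies $Q$ by $k$ and both sides of \eqref{eq:QL} by $k^p$. So, $L_p$ cannot be lowered by restricting attention to $Q\ge1$.

Here are two settings in which \eqref{eq:Q} holds.
\begin{enumerate}[(i)]
\item The $X_j$'s are real-valued and pairwise negatively quadrant dependent in the sense of Lehmann \cite{lehmann}. Since $\tau_s$ is nondecreasing on $\R$, the r.v.'s $\tau_s(X_j)$ then have nonpositive covariances, and one may take $Q=1$.
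\item For $i\ne j$, the maximal correlation between $X_i$ and $X_j$ is at most $r_{|i-j|}$. Applying this bound to the coordinates of $\tau_s(X_i)$ and $\tau_s(X_j)$ in an orthonormal basis, we see that one may take $Q=1+2\sum_{k=1}^{n-1}r_k$.
\end{enumerate}

\subsection{Pairwise independent summands with a common constant factor}\label{common}

Let $K_p$ be the smallest $K$ such that \eqref{eq:K} holds for all $n$ and all pairwise independent zero-mean random vectors $X_1,\dots,X_n$ in $H$. In contrast with \eqref{eq:power}, the first summand now has the same factor as the others. We do not determine $K_p$ exactly, but Theorem~\ref{th:device} confines it to a short interval. For $\la\in(0,1]$, let
\begin{equation*}
k_p(\la):=\Big(1-\la+\frac{\la^2}2\Big)\la^{p-1}+(1-\la)^{p+1}+\frac\la2\,(2-\la)^p.
\end{equation*}

\begin{corollary}\label{cor:K}
For all $p\in(1,2)$,
\begin{equation*}
L_p-\tfrac32(p-1)^2\le\sup_{\la\in(0,1]}k_p(\la)\le K_p\le L_p\le C_p<2^{2-p}.
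\end{equation*}
\end{corollary}

\begin{proof}
The inequality $K_p\le L_p$ is \eqref{eq:QL} with $Q=1$. The last two inequalities are \eqref{eq:L<C} and \cite[Proposition~1.8(v)]{P-AFA}.

Take $\la\in(0,1]$ and $n\ge2$. Let $N$ be a r.v.\ with values in $\{0,1,2\}$ such that
\begin{equation*}
\P(N=2)=\binom n2\frac{\la^2}{n^2},\qquad\P(N=1)=\la-2\P(N=2).
\end{equation*}
Given $N$, let $T$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $N$. Then $\P(j\in T)=\la/n$, and $\P(i\in T,\,j\in T)=\la^2/n^2$ for $i\ne j$. So, the r.v.'s $X_j:=\ii{j\in T}-\la/n$ are pairwise independent and zero-mean, with $S_n=N-\la$. As $n\to\infty$, we have $\sum_j\E|X_j|^p\to\la$ and $\E|S_n|^p\to\la k_p(\la)$. Thus, $K_p\ge k_p(\la)$.

Finally, let $\de:=p-1$, and let $\la\in(0,1)$ be a maximizer in \eqref{eq:Lp}. The derivative of the ratio vanishes at $\la$, which means that $\de\la^{\de-1}=L_p$. Hence $\la=\de\la^\de/L_p\le\de$. Using the inequalities $(1-\la)^p\ge1-p\la$ and $(2-\la)^p\ge1+p(1-\la)$, and then $1-\la+\la^2\ge1/(1+\la)$, we get
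\begin{equation*}
k_p(\la)\ge(1+\la^\de)\Big(1-\la+\frac{\la^2}2\Big)-\frac{\de\la}2
\ge L_p-\la^2-\frac{\de\la}2\ge L_p-\frac32\,\de^2.\qedhere
\end{equation*}
\end{proof}

For instance,
\begin{equation*}
1.188<k_{3/2}(1/8)\le K_{3/2}\le L_{3/2}=\frac{1+\sqrt2}2<1.208.
\end{equation*}
At this value of $p$, the factor $4/(2-p)$ of \cite{P-sph} is $8$, and the interpolation bound $2^{2-p}$ is $1.414\ldots$.

If the pairwise independent $X_j$'s are also symmetric, then $\E\tau_s(X_j)=0$ in \eqref{eq:trunc}, and no recentering is needed. The argument leading to \eqref{eq:sub} then gives $\E f(\|S_n\|)\le\sum_j\E f(\|X_j\|)$ for all $f\in\F$. So, in the symmetric case the best factor in \eqref{eq:K} is $1$, as compared with $2/(2-p)$ in \cite[Theorem~4.4]{P-sph}.

\subsection{Separately Lipschitz functions of independent random elements}

The freedom to choose the centers is useful even under full independence. Let $Y_1,\dots,Y_n$ be independent random elements of measurable spaces, let $y_1,\dots,y_n$ be fixed points of those spaces, and let $Z=h(Y_1,\dots,Y_n)$ be an integrable real-valued r.v. Let $Z^{(i)}$ be obtained from $Z$ by substituting $y_i$ for $Y_i$. Suppose that
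\begin{equation*}
|Z-Z^{(i)}|\le\rho_i(Y_i,y_i)\quad\text{for }i=1,\dots,n,
\end{equation*}
where the $\rho_i$'s are measurable functions.

\begin{corollary}\label{cor:lip}
Under these conditions, for each $f\in\F\setminus\{0\}$,
\begin{equation}\label{eq:lip}
\E f(Z)\le f(\E Z)+C_f\sum_{i=1}^n\E f\big(\rho_i(Y_i,y_i)\big),
\end{equation}
and the factor $C_f$ is the best possible.
\end{corollary}

\begin{proof}
We may assume that the right-hand side is finite, so that each $\rho_i(Y_i,y_i)$ is integrable. Following the martingale approach of \cite{P-AFA}, which goes back to Yurinski\u\i, let $M_i:=\E(Z|Y_1,\dots,Y_i)$, with $M_0=\E Z$. By independence, $\E(Z^{(i)}|Y_1,\dots,Y_i)$ is a function of $Y_1,\dots,Y_{i-1}$ only. It differs from $M_i$ by at most $\rho_i(Y_i,y_i)$. Apply \eqref{eq:single} and \eqref{eq:W<} to $M_i$ conditionally on $Y_1,\dots,Y_{i-1}$, with $g=C_ff$ and with this function as the center. We get
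\begin{equation*}
\E f(M_i)\le\E f(M_{i-1})+C_f\E f\big(\rho_i(Y_i,y_i)\big),
\end{equation*}
and \eqref{eq:lip} follows by induction. For $n=1$, $h(u)=u$, $y_1=\E Y_1$, and $\rho_1(u,v)=|u-v|$, inequality \eqref{eq:lip} is statement (i) of Theorem~\ref{th:main} with $g=C_ff$. So, $C_f$ cannot be lowered.
\end{proof}

In \cite[Corollary~1.9]{P-AFA}, inequality \eqref{eq:lip} was obtained with $\kappa_fC_f$ in place of $C_f$, where $\kappa_f\in[1,2]$ is the cost of recentering and exceeds $1$ for $f=|\cdot|^p$ with $p\in(1,2)$. Corollary~\ref{cor:lip} shows that $\kappa_f$ can be dropped. In particular, it can be dropped from the bound on the norm of a sum of independent random vectors in a Banach space that is recalled in \cite[Section~3]{P-sph}.

\end{document}
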